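# Lagrange Multipliers and Local Triviality for Problems with Operator Constraints in Metric Spaces

Claude

*Autonomous unpublished manuscript*

We prove that a multiplier rule on metric spaces holds at every point where the feasible sets fail to form a topological product. The cost and the operator constraint are continuous, their domain is a complete separable absolute neighborhood retract, and the constraint set is a closed subset of a separable Banach space. The data are assumed to have infinite multiplicity, a metric substitute for an infinite-dimensional kernel. At each feasible point, either a single multiplier serves all continuous derivates, or the perturbed feasible sublevel sets form locally a product with Hilbert space. The multiplier is nonzero under the nontriviality condition of Mordukhovich and Mou, taken for Clarke's generalized gradient. We apply this to control systems that are $C^1$ in the state and of linear growth, with any compact control set of at least two points, a closed target, and a state constraint. The feasible sets are then locally trivial near every non-extremal control, and they form a fiber bundle over the parameters that admit no relaxed Pontryagin extremal.

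*Keywords:* Variational analysis, optimization in metric spaces, Lagrange multipliers, topological stability, Hilbert manifolds, maximum principle

*2020 Mathematics Subject Classification:* 49J53, 49K27, 49K40, 57N20, 90C48

## 1. Introduction

In smooth finite-dimensional optimization, the Lagrange rule is a consequence of a stronger fact: where no multiplier exists, the cost and the constraints are part of a coordinate system. Multipliers therefore appear wherever the feasible sets change their local shape, and minimizers are a special case. Morse theory and the stability theory of Guddat, Jongen and Rückmann [11] rest on this fact. We ask whether it survives without a linear structure, for the problem

$$
\text{minimize } \varphi(w) \text{ over } w\in W \quad\text{subject to}\quad f(w)\in\Theta, \tag{1}
$$

where $(W,\rho)$ is a complete metric space, $\varphi\colon W\to\mathbb R$ and $f\colon W\to X$ are continuous, and $\Theta$ is a nonempty closed subset of a Banach space $X$. The main example of $W$ is the space of measurable controls with values in a compact set, which may consist of just two points.

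Multiplier rules for such problems were developed by Fattorini and Frankowska [9], by McAsey and Mou [15, 16], and recently by Liu, Lü, Zhang and Zhang [14]. Our starting point is the work of Mordukhovich and Mou [17]. For nonconvex $\Theta$, they find one multiplier for all strict subderivates in an outer limit of subgradients of the distance function $d_\Theta$, assuming that the subdifferential is outer regular. These results all concern minimizers.

Less is known about the shape of the feasible sets. Rabier's fibration theorem [18] requires smooth maps with split kernels. The implicit function theorems in [1, 10] dispense with splitting but do not give a product structure. Metric critical point theory [7, 12] provides deformations rather than homeomorphisms. In control theory, solution sets of Lipschitz differential inclusions are absolute retracts [5], and endpoint maps of bracket generating affine systems are Hurewicz fibrations in suitable topologies; see [4] and its references.

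Our goal is to obtain actual coordinates for the sets

$$
S(a,y):=\{w\in W\mid \varphi(w)\le a,\ f(w)-y\in\Theta\},\qquad (a,y)\in\mathbb R\times X. \tag{2}
$$

Suppose that $W$ and $X$ are separable, that $W$ is an absolute neighborhood retract (ANR), and that $(\varphi,f)$ has *infinite multiplicity* at a feasible point $\bar w$. Theorem 3.3 says that either a multiplier rule of the type in [17] holds at $\bar w$ for all *continuous derivates*, or the family (2) is locally a product with the Hilbert space $\ell_2$. Neither optimality of $\bar w$ nor outer regularity is assumed, and there need be no linearized problem to compare with. For the control systems of Section 5 the additional hypotheses hold automatically, and we also obtain a global bundle theorem.

Section 2 introduces the derivates and states two topological propositions. Section 3 proves an implicit function theorem on metric spaces and deduces the main alternative. Section 4 proves the two propositions. Section 5 treats optimal control and Lipschitz programs, and shows that neither strict subderivates nor limiting normals can be used in the alternative.

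Throughout, maps are continuous, and a Polish space is a separable completely metrizable space. We write $\partial$ for Clarke's generalized gradient and $g^\circ(x;v)$ for its support function [6]. A map between spaces equipped with projections to $B$ is *over $B$* if it commutes with the projections. We put $0\cdot\emptyset:=\{0\}$.

## 2. Continuous Derivates and Fibered Spaces

The subderivates of [17] are produced by sequences of points. Ours are produced by motions that depend continuously on the initial point. Below, $Y$ is a Banach space.

**Definition 2.1 (Deformations).** Let $N$ be a subset of $W$ or of $W\times Y$, and let $w(e)$ be the $W$-component of $e\in N$. A *deformation on $N$* is a map $h\colon N\times[0,\delta]\to W$, $\delta>0$, with $\rho(h(e,t),w(e))\le t$. It is a deformation *at* each interior point of $N$. A sequence of deformations $h_j$ with a common domain is *$c$-escaping*, $0<c\le1$, if

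$$
\liminf_{j\to\infty}\rho\big(h_j(e_j,t_j),w'\big)\ge ct
$$

for every $w'\in W$ and every sequence $(e_j,t_j)\to(e,t)$ in that domain.

**Definition 2.2 (Continuous derivates and infinite multiplicity).** Let $f\colon W\to Y$. A deformation $h$ at $\bar w\in W$ is a *$(v,\varepsilon)$-deformation* if

$$
\|f(h(w,t))-f(w)-tv\|\le\varepsilon t \quad\text{on its domain.}
$$

(i) The set $D_cf(\bar w)$ of *continuous derivates* consists of those $v$ that have a $(v,\varepsilon)$-deformation at $\bar w$ for every $\varepsilon>0$.

(ii) The map $f$ has *infinite multiplicity* at $\bar w$ if there are $v_0\in Y$ and $c>0$ such that, for every $\varepsilon>0$, there is a $c$-escaping sequence of $(v_0,\varepsilon)$-deformations at $\bar w$.

Every continuous derivate is a strict subderivate in the sense of [17]. If $W$ is a Banach space and $f$ is strictly differentiable at $\bar w$, translations show that $f'(\bar w)z\in D_cf(\bar w)$ for $\|z\|\le1$. If also $\ker f'(\bar w)$ is infinite-dimensional, translations along a $1/2$-separated sequence of unit vectors in the kernel give (ii) with $c=1/4$.

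**Definition 2.3 (Outer gradient).** For $\bar x\in\Theta$, let $\partial'd_\Theta(\bar x)$ be the set of weak\* limits of nets $x_\nu^*\in\partial d_\Theta(x_\nu)$ with $x_\nu\notin\Theta$ and $x_\nu\to\bar x$.

This is the outer limit of [17] applied to Clarke's gradient. The nontriviality condition of that paper reads

$$
0\notin\partial'd_\Theta(\bar x). \tag{3}
$$

It holds for convex subsets of $\mathbb R^n$ and for the approximately convex sets covered by [17, Theorem 5.3(ii)]. A related condition is used in [8] to construct retractions.

For a finite product $\Theta=\prod\Theta_i$ with the maximum norm, $d_\Theta=\max_i d_{\Theta_i}$. At a point outside $\Theta$, each component attaining the maximum lies outside its factor. The maximum rule [6, Proposition 2.3.12] thus shows that each $(x_i^*)\in\partial'd_\Theta(\bar x)$ satisfies

$$
x_i^*\in\lambda_i\,\partial'd_{\Theta_i}(\bar x_i)\quad\text{for some }\lambda_i\ge0\text{ with }\textstyle\sum_i\lambda_i=1. \tag{4}
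$$

**Definition 2.4 (Local triviality).** A family of sets $S(y)\subset W$, $y\in Y$, is *trivial at* $(\bar w,\bar y)$ if some open neighborhood of this point in $\{(w,y)\mid w\in S(y)\}$ is homeomorphic over $Y$ to $B\times\ell_2$, where $B$ is an open neighborhood of $\bar y$.

We need some topological terminology. A *gauge* on a metric space is a positive 1-Lipschitz function $\alpha$. A map $g'$ is *$\alpha$-close* to $g$ if $d(g',g)\le\alpha\circ g$, and "arbitrarily close" means "$\alpha$-close for any prescribed gauge $\alpha$". Every open cover is refined by the balls of radius $\alpha(x)$ about the points $x$, for some gauge. The notion is therefore independent of the metric and is preserved by composition with fixed maps. A family of sets is *discrete* if each point has a neighborhood meeting at most one member.

**Definition 2.5 (Fibered ANRs).** Let $p\colon E\to B$ be a map of Polish spaces.

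(i) $E$ is a *fibered ANR* if, up to a homeomorphism over $B$, it is a retract over $B$ of an open subset of $B\times Z$, for a separable Banach space $Z$.

(ii) $E$ is *fiberwise contractible* if its identity is homotopic over $B$ to $s\circ p$ for some section $s\colon B\to E$.

(iii) $E$ has *discrete copies* if each point has an open neighborhood $O$ with the following property. For every gauge $\alpha$ on $O$, there are maps $u_n\colon O\to O$ over $B$, $n\in\mathbb N$, that are $\alpha$-close to the identity and whose images form a discrete family in $O$.

**Proposition 2.6 (Stable coordinates).** *If $E$ is a fibered ANR over $B$, then $E\times\ell_2$ is homeomorphic over $B$ to an open subset of $B\times\ell_2$. If $E$ is also fiberwise contractible, this subset can be taken to be $B\times\ell_2$.*

**Proposition 2.7 (Removal of the stabilizing factor).** *A fibered ANR $E$ over $B$ with discrete copies is homeomorphic over $B$ to $E\times\ell_2$.*

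These are fibered forms of Toruńczyk's factor and characterization theorems [19, 20]. The fibered theory is due to Toruńczyk and West, whose memoir [21] treats Hilbert cube fibers. We claim no novelty for the two propositions, and prove them because we know no reference for exactly these statements.

## 3. Multipliers and Local Triviality for General Problems

We first treat the zero set of an abstract residual function. Condition (D) below is a parametric lower bound on the weak slope of [7, 12].

**Theorem 3.1 (Topological implicit function theorem in metric spaces).** *Let $W$ be a complete separable metric ANR and $Y$ a separable Banach space. Let $\psi\colon W\times Y\to[0,\infty)$ be continuous, and 1-Lipschitz in $y$. Let $\Omega\subset W\times Y$ be open, and put $E:=\{(w,y)\in\Omega\mid\psi(w,y)=0\}$. Assume that for some $\sigma>0$:*

(D) *at each point of $\Omega\setminus E$ there is a deformation $h$ with $\psi(h(w,y,t),y)\le\psi(w,y)-\sigma t$;*

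(M) *each point of $E$ has a neighborhood in $E$ on which there is, for some $c>0$, a $c$-escaping sequence of deformations with $\psi(h_j(w,y,t),y)\le c\sigma t/2$.*

*Then the following hold.*

(i) *$E$ is homeomorphic over $Y$ to an open subset of $Y\times\ell_2$.*

(ii) *Let $B\subset Y$ be an open ball such that $\Omega$ contains every $(w,y)\in W\times B$ with $\psi(w,y)\le\operatorname{diam}B$. Then $E_B:=E\cap(W\times B)$ is homeomorphic over $B$ to $B\times M$ for some open, possibly empty, set $M\subset\ell_2$.*

**Proof.** The proof has five steps. We give $E$ the sum metric $d$ and the projection $p(w,y)=y$.

*Step 1: continuous restoration of feasibility.* Let $\mathcal D$ be the set of those $(w,y)$ for which

$$
\sigma\rho(w',w)+\psi(w',y)\le\psi(w,y)\ \Longrightarrow\ (w',y)\in\Omega. \tag{5}
$$

It is a neighborhood of $E$. We construct a map $R\colon\mathcal D\to W$ with

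$$
(R(w,y),y)\in E,\qquad \sigma\rho(R(w,y),w)\le\psi(w,y). \tag{6}
$$

Choose a countable locally finite partition of unity $(\theta_i)$ on $\Omega\setminus E$ and deformations $h_i\colon N_i\times[0,\delta_i]\to W$ from (D), such that $N_i$ contains the closed $\delta_i$-neighborhood of $\operatorname{supp}\theta_i$. Choose a continuous function $t>0$ on $\Omega\setminus E$ with $t\le\delta_i$ on $\operatorname{supp}\theta_i$. Define $Q(w,y)$ by applying to $w$, in the order of $i$, the maps $h_i(\cdot,y,t(w,y)\theta_i(w,y))$. Then

$$
\sigma\rho(Q(w,y),w)\le\sigma t(w,y)\le\psi(w,y)-\psi(Q(w,y),y).
$$

Hence $Q$ extends continuously to $\Omega$ by $Q(w,y)=w$ on $E$.

For $(w,y)\in\mathcal D$, put $w_0=w$ and $w_{k+1}=Q(w_k,y)$. The iterates satisfy the premise of (5), so they are all defined. They form a Cauchy sequence, whose limit $R(w,y)$ also satisfies that premise. If $\psi(R(w,y),y)>0$, then $t(w_k,y)$ has a positive limit, contrary to its summability. This proves (6).

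Finally, $\sigma\rho(w_k,R(w,y))\le\psi(w_k,y)$. The right side is continuous in $(w,y)$ and tends to zero pointwise. Near any given point, $R$ is thus uniformly as close as we wish to a continuous map, and so it is continuous.

*Step 2: retractions and feasible escaping motions.* Embed $W$ as a closed subset of a separable Banach space $Z$, with a neighborhood retraction $r_W$. Then $r(z,y):=(R(r_Wz,y),y)$ retracts an open subset of $Z\times Y$ onto $E$. Hence $E$ is a fibered ANR.

Fix a point of $E$, a small closed ball $N\subset E$ about it, and the deformations from (M). For $e=(w,y)$ put $k_j(e,t):=(R(h_j(e,t),y),y)$. By (6), the correction has size at most $ct/2$. After replacing $t$ by $2t/3$ and $c$ by $c/3$, we have $c$-escaping maps $k_j\colon N\times[0,\delta]\to E$ over $Y$ with $d(k_j(e,t),e)\le t$. By compactness, for every compact $A\subset N$ and $\varepsilon>0$ there is $j$ with

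$$
\operatorname{dist}(k_j(e,t),A)\ge ct-\varepsilon\qquad(e\in A,\ 0\le t\le\delta). \tag{7}
$$

We take $N$ so small that $(w',y)\in\mathcal D$ whenever $(w,y),(w',y')\in N$.

*Step 3: construction of the copies.* Let $O$ be the open ball corresponding to $N$, and let $\alpha$ be a gauge on $O$. We may assume $\alpha\le\min\{\delta,\operatorname{dist}(\cdot,E\setminus O)\}$. Put $a:=\alpha/10$ and $\eta:=c^3/72$.

Take a fine countable locally finite partition of unity $(\phi_k)$ on $O$ and points $e_k\in\operatorname{supp}\phi_k$. Define $g(e):=r(\sum_k\phi_k(e)e_k)$. If the partition is fine enough, all simplices that occur lie in the domain of $r$, and

$$
(1+1/\sigma)\,d(g(e),e)\le\eta a(e). \tag{8}
$$

Choose a continuous function $l\ge\max\{1,1/a\}$ on $O$ with $\phi_k(e)=0$ for $k>l(e)$. On each set $\{l\le m\}$, the function $a$ is bounded away from zero and $g$ has relatively compact image. Put

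$$
\beta_i:=\min\{1,(2-2|l-i|)^+\},\qquad i\in\mathbb N.
$$

At each point at most two of the $\beta_i$ are nonzero, and one of them equals $1$.

Start with $g_n=g$ for all $n$, and run through an enumeration of the pairs $(n,i)$. At the stage $(n,i)$, let $m$ exceed by one the largest second index met so far, including $i$. Let $A$ be the closure of $\bigcup_{n'}g_{n'}(\{l\le m\})$, formed with the current maps. This set is compact, because only finitely many modifications have been made and each preserves relative compactness on sublevel sets of $l$. Replace

$$
g_n(e)\quad\text{by}\quad k_j\big(g_n(e),a(e)\beta_i(e)\big).
$$

By (7), we can choose $j$ so that, whenever $\beta_i(e)>0$, the new point has distance at least $ca(e)\beta_i(e)-\eta a(e)$ from $A$.

Each $g_n(e)$ moves at most twice, and for each $n$ the modifications are locally finite. The final maps $g_n\colon O\to O$ are therefore continuous. For $e=(w,y)$ and $g_n(e)=(w_n,y')$, put $u_n(e):=(R(w_n,y),y)$. Since $y'=p(g(e))$ and $\psi(w_n,y)\le\|y-y'\|$, (6) and (8) give

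$$
d(u_n(e),g_n(e))\le\eta a(e),\qquad d(u_n(e),e)\le3a(e).
$$

*Step 4: discreteness and assertion (i).* Let $n\ne n'$ and $e,e'\in O$, with $a_*:=a(e)\le a(e')$. We claim that

$$
d(u_n(e),u_{n'}(e'))\ge c^3a_*/8. \tag{9}
$$

If $a(e')\ge2a_*$, then $d(e,e')\ge10(a(e')-a_*)\ge\frac{10}{3}(a(e')+a_*)$, and (9) follows.

Otherwise, follow the distance $D$ between $g_n(e)$ and $g_{n'}(e')$ through the construction. For each of the two points, select a stage at which it moves with $\beta_i=1$. From the later of these stages on, both points belong to the set $A$ in use. That stage gives $D\ge ca_*-2\eta a_*$. At most two moves remain. A move with time parameter $t$ replaces $D$ by at least

$$
\max\{D-t,\ ct-2\eta a_*\}\ge\frac{c}{1+c}D-2\eta a_*\ge\frac c2D-2\eta a_*.
$$

In the end $D\ge(c^3/4-6\eta)a_*$. Passing to $u_n$ and $u_{n'}$ costs at most $3\eta a_*$, which proves (9).

Since $a(u_n(e))\le2a(e)$, estimate (9) shows that the sets $u_n(O)$ form a discrete family in $O$. Thus $E$ has discrete copies, and Propositions 2.6 and 2.7 give (i).

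*Step 5: the global product.* Under the hypothesis of (ii), the point $\hat R(e,y):=(R(w(e),y),y)$ is defined for all $e\in E_B$ and $y\in B$. Let $y_0$ be the center of $B$ and $E_0:=p^{-1}(y_0)$. Let $P$ be the space, with the uniform topology, of paths $\gamma\colon[0,1]\to E_B$ satisfying

$$
p\gamma(s)=(1-s)y_0+s\,p\gamma(1).
$$

It projects to $E_B$ by $\gamma\mapsto\gamma(1)$, and to $B\times E_0$ by $\gamma\mapsto(p\gamma(1),\gamma(0))$.

For the first projection, $P$ is a fibered ANR. Indeed, a neighborhood retraction in $E_B\times C([0,1];Z)$ sends $(e,\xi)$ to the path

$$
s\mapsto r\big(\xi(s)-\xi(1)+w(e),\ (1-s)y_0+s\,p(e)\big).
$$

It is fiberwise contractible by $\gamma_\tau(s):=\hat R(\gamma(\max\{s,\tau\}),p\gamma(s))$.

The same holds for the second projection. Over $(y,e)\in B\times E_0$, use the segment from $y_0$ to $y$, replace $\xi(1)$ by $\xi(0)$, and replace $\max\{s,\tau\}$ by $\min\{s,1-\tau\}$. Propositions 2.7 and 2.6 now give homeomorphisms over $B$,

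$$
E_B\cong E_B\times\ell_2\cong P\times\ell_2\cong B\times E_0\times\ell_2.
$$

By (i), $E_0\times\ell_2$ is homeomorphic to an open subset of $\ell_2$. $\square$

The next lemma connects (D) and (M) with multipliers.

**Lemma 3.2 (From absence of multipliers to deformations).** *In the spaces of Theorem 3.1, let $f\colon W\to Y$ be continuous, let $\Theta\subset Y$ be nonempty and closed, and put $\psi(w,y):=d_\Theta(f(w)-y)$.*

(i) *Let $\emptyset\ne D\subset Y$, and suppose that no element of $\partial'd_\Theta(\bar x)$ is nonnegative on $D$. Then there are $v_1,\dots,v_m\in D$ and $\sigma>0$ such that $\min_i\langle x^*,v_i\rangle<-3\sigma$ for all $x\notin\Theta$ near $\bar x$ and all $x^*\in\partial d_\Theta(x)$.*

(ii) *Let $x=f(w)-y\notin\Theta$. Suppose that there are $(v_i,\sigma)$-deformations at $w$, $i=1,\dots,m$, with $\min_i\langle x^*,v_i\rangle<-2\sigma$ for all $x^*\in\partial d_\Theta(x)$. Then* (D) *holds at $(w,y)$.*

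(iii) *Suppose that* (D) *holds on $\Omega$, that $(w,y)\in E$, and that there is a $c$-escaping sequence of $(v_0,c\sigma/2)$-deformations at $w$. Then* (M) *holds at $(w,y)$.*

**Proof.** If (i) fails, choose a violating pair $(x,x^*)$ for every finite subset of $D$, every $\sigma$, and every neighborhood of $\bar x$. The resulting net of functionals lies in the dual unit ball. Any weak\* cluster point belongs to $\partial'd_\Theta(\bar x)$ and is nonnegative on $D$, a contradiction.

In (ii), the set $\partial d_\Theta(x)$ is convex and weak\* compact. The minimax theorem gives a convex combination $v=\sum\lambda_iv_i$ with $d_\Theta^\circ(x;v)<-2\sigma$. Thus $d_\Theta(x'+tv)\le d_\Theta(x')-2\sigma t$ for $x'$ near $x$ and small $t\ge0$. Applying the given deformations successively for the times $\lambda_it$ produces a $(v,\sigma)$-deformation, and it satisfies (D).

For (iii), use the map $R$ of Step 1, whose construction needs only (D). For $(w',y')\in E$ near $(w,y)$ and small $t$, put

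$$
\tilde h_j(w',y',t):=h_j\big(R(w',y'-tv_0),t\big).
$$

Since $f(R(w',y'-tv_0))+tv_0-y'\in\Theta$, we have $\psi(\tilde h_j,y')\le c\sigma t/2$. These maps satisfy the escaping inequality with constant $c$. They move points by at most $Ct$, where $C=1+\|v_0\|/\sigma$. Replacing $t$ by $t/C$ gives (M) with constant $c/C$. $\square$

**Theorem 3.3 (Multipliers or local triviality).** *In problem (1), let $W$ be a complete separable metric ANR, $X$ a separable Banach space, $\Theta$ closed, and $\varphi,f$ continuous. Let $\bar x:=f(\bar w)\in\Theta$, and assume that $(\varphi,f)$ has infinite multiplicity at $\bar w$. Then at least one of the following holds.*

(a) *There are $\lambda\in[0,1]$ and $x^*\in(1-\lambda)\,\partial'd_\Theta(\bar x)$ such that*

$$
\lambda\vartheta+\langle x^*,v\rangle\ge0\quad\text{for all }(\vartheta,v)\in D_c(\varphi,f)(\bar w).
$$

(b) *The family (2) is trivial at $\big(\bar w,(\varphi(\bar w),0)\big)$.*

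*Under condition (3), the pair $(\lambda,x^*)$ in (a) is nonzero. If $\bar w$ is a local minimizer, then (a) holds.*

**Proof.** Assume $\varphi(\bar w)=0$. We apply Lemma 3.2 to $(\varphi,f)$ and the set $(-\infty,0]\times\Theta$ in $Y=\mathbb R\times X$, with the maximum norm.

If (a) fails, then (4) and part (i) provide $\sigma>0$ and finitely many continuous derivates $v_i$. Choose $(v_i,\sigma)$-deformations and a $c$-escaping sequence of $(v_0,c\sigma/2)$-deformations at $\bar w$. They are also deformations at all nearby points. Parts (ii) and (iii) give (D) and (M) on a neighborhood $\Omega$ of $(\bar w,0)$. Theorem 3.1(i) yields (b), since an open subset of $Y\times\ell_2$ contains a product of open balls about each of its points.

The assertion about (3) is immediate. Finally, (b) provides points of $S(a,0)$ that tend to $\bar w$ as $a\uparrow0$, which is impossible at a local minimizer. $\square$

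## 4. Hilbert Space Coordinates on Fibered Spaces

The arguments of this section adapt Toruńczyk's regular retractions and shrinking method [19, 20], together with Bing's shrinking criterion and Klee's trick. We use the following classical theorems, found in [3].

- A map from a closed subset of a metric space into a convex subset of a Banach space extends to the whole space (Dugundji).
- All infinite-dimensional separable Banach spaces are homeomorphic (Kadets).
- The closed unit ball $\mathbb B$ and the unit sphere $\mathbb S$ of $\ell_2$ are homeomorphic to $\ell_2$ (Klee).
- Every homeomorphism between $Z$-sets of $\ell_2$ extends to a homeomorphism of $\ell_2$ (Anderson).

The last two theorems give an identification

$$
\mathbb B\cong(\ell_2)^3\quad\text{with}\quad\mathbb S\cong\{0\}\times\{0\}\times\ell_2\quad\text{and}\quad0\mapsto(o,0,0),\ o\ne0. \tag{10}
$$

**Proof of Proposition 2.6.** Let $r_0\colon N\to E$ be a retraction over $B$, with $N\subset B\times Z_0$ open, and let $\zeta(e)$ be the $Z_0$-coordinate of $e$. By adding the reciprocal of the distance to the complement of $N$ as a coordinate, we may assume that $E$ is closed in $B\times Z_0$.

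In the fiberwise contractible case we may also assume $N=B\times Z_0$. To arrange this, follow $r_0$ by the contraction, with a continuous time parameter equal to $0$ on $E$ and to $1$ near the complement of $N$, and use the section outside $N$.

*Step 1: choice of a metric.* Fix a complete metric $d_0$ on $E$. By paracompactness, choose symmetric open neighborhoods $V_n$ of the diagonal, starting with $V_0=E\times E$, such that

$$
V_{n+1}\circ V_{n+1}\circ V_{n+1}\subset V_n,\qquad V_{n+1}\subset\{d_0<2^{-n}\}.
$$

Using star refinements and continuity of $r_0$, we can also require the following. If $(e,e_i)\in V_{n+1}$ for finitely many $i$, and $\theta_i$ are convex weights, then $m:=r_0(p(e),\sum\theta_i\zeta(e_i))$ is defined and $(e,m)\in V_n$.

The metrization lemma [13, Lemma 6.12] gives a metric $d\le1$ with $V_n\subset\{d<2^{-n}\}\subset V_{n-1}$ for $n\ge1$. It is compatible and complete. The point $m$ is defined if $\max_id(e,e_i)<1/4$, and whenever it is defined,

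$$
d(e,m)\le8\max_id(e,e_i). \tag{11}
$$

*Step 2: a retraction with a linear bound.* Embed $(E,d)$ isometrically in a nonzero separable Banach space $Z$. Put $E_b:=p^{-1}(b)$ and $\Delta(b,z):=\operatorname{dist}(z,E_b)$. The function $\Delta$ is upper semicontinuous, because $r_0$ provides a local section through each point of $E$. Let $\varepsilon=1/12$, or $\varepsilon=\infty$ in the contractible case.

Let $G=\{(p(e),e)\mid e\in E\}\subset B\times Z$. On the complement of $G$, choose a locally finite partition of unity $(\theta_i)$ and points $e_i\in E$ with $\|z-e_i\|\le2\operatorname{dist}((b,z),G)$ whenever $\theta_i(b,z)>0$. On the open set $\{\Delta<\varepsilon\}$ put

$$
r(b,z):=r_0\Big(b,\sum\theta_i(b,z)\zeta(e_i)\Big)\ \text{ off }G,\qquad r(b,z):=z\ \text{ on }G.
$$

For $e\in E_b$, the points involved satisfy $\|e-e_i\|\le3\|z-e\|$. Hence $r$ is well defined, and (11) gives

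$$
\|r(b,z)-e\|\le24\|z-e\|,\qquad\|r(b,z)-z\|\le25\Delta(b,z). \tag{12}
$$

In particular, $r$ is continuous at the points of $G$ as well.

*Step 3: the coordinates.* Let $L$ be the Banach space of sequences $x=(x_n)_{n\ge0}$ in $Z$ with $\|x\|:=\sum2^n\|x_n\|<\infty$. Let $\Omega_1\subset B\times L$ be the open set where $\Delta(b,x_0)<\varepsilon$ and $\sum_{n\ge1}2^n\|x_n\|<\varepsilon$. For $(b,x)\in\Omega_1$ define

$$
z_0:=x_0,\qquad z_n:=x_n+r(b,z_{n-1}). \tag{13}
$$

For $n\ge1$ we have $\Delta(b,z_n)\le\|x_n\|$ and $\|z_{n+1}-z_n\|\le\|x_{n+1}\|+25\|x_n\|$. Thus $z_n$ converges to some $e\in E_b$, and

$$
\sum_{n\ge m}2^n\|z_n-e\|\le51\sum_{n\ge m}2^n\|x_n\|\qquad(m\ge1).
$$

This tail estimate shows that $\Xi(b,x):=(e,(z_n-e)_n)$ is a continuous map $\Omega_1\to E\times L$ over $B$.

Conversely, let $e\in E$, and let $t\in L$ satisfy $\|t\|<\varepsilon/49$. Put $b=p(e)$ and $z_n=e+t_n$, and define $x$ by (13). By (12), $\|x_n\|\le\|t_n\|+24\|t_{n-1}\|$ for $n\ge1$. So $(b,x)$ lies in $\Omega_1$ and depends continuously on $(e,t)$.

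The two constructions are mutually inverse. Hence $E\times\{\|t\|<\varepsilon/49\}$ is homeomorphic over $B$ to its preimage under $\Xi$. This preimage is open, and equals $B\times L$ when $\varepsilon=\infty$. Kadets's theorem completes the proof. $\square$

**Proof of Proposition 2.7.** Fix a complete metric $d$ on $E$. Put $M:=E\times\mathbb B$ and $\Sigma:=E\times\mathbb S$, and let $\pi\colon M\to E$ be the projection. It suffices to approximate $\pi$ by a homeomorphism over $B$.

For $z=(e,s)\in\Sigma$ and $\varrho\in[0,1]$, write $[z,\varrho]:=(e,\varrho s)$. A *collar* is a set $\{[z,\varrho]\mid\varrho\ge a(z)\}$ with $a\colon\Sigma\to[1/2,1)$ continuous. Every neighborhood of $\Sigma$ contains a collar.

*Step 1: two approximation principles.* Suppose that maps $g_k$ into a complete metric space are chosen inductively, each arbitrarily close to its predecessor. Suppose also that all maps $\alpha_k$-close to $g_k$ have a property $\mathcal P_k$. Arrange that $\alpha_0\le1$, that $\alpha_{k+1}\le\alpha_k/4$, and that $g_{k+1}$ is $\alpha_k/2$-close to $g_k$. Then $\alpha_{k+1}\circ g_{k+1}\le\frac38\alpha_k\circ g_k$. The sequence therefore converges uniformly to a map that is $\alpha_k$-close to $g_k$ for every $k$, and so has all the properties $\mathcal P_k$.

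Given an open cover $\mathcal V$ of $M$, call a map on $M$ a *$\mathcal V$-map* if each point of the target has a neighborhood whose preimage lies in a member of $\mathcal V$. This property persists under small perturbations. Indeed, if balls of gauge radius $\beta$ work for one map, then balls of radius $\beta/2$ work for all $\beta/4$-close maps. For the same reason, discreteness of a family of images at the points of a closed set persists.

We obtain the following *shrinking principle*. Let $\kappa$ map $M$ onto a complete metric space, and let $\mathcal G$ be a group of homeomorphisms of $M$. Suppose that, for every $\mathcal V$, there are $\mathcal V$-maps $\kappa g$, $g\in\mathcal G$, arbitrarily close to $\kappa$. Then there are homeomorphisms arbitrarily close to $\kappa$ that are uniform limits of maps $\kappa g$.

To see this, note that the hypothesis passes from $\kappa$ to each $\kappa g$. Successive approximation gives a limit that is a $\mathcal V$-map for covers of arbitrarily small mesh. Since $M$ is complete, the limit is a closed embedding. As a uniform limit of surjections it has dense image, and so it is onto.

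*Step 2: a closed embedding that can be avoided.* We claim that arbitrarily close to $\pi|_\Sigma$ there is a closed embedding $u\colon\Sigma\to E$ over $B$, together with a map $J\colon E\times[0,1]\to E$ over $B$, such that for $K:=u(\Sigma)$

$$
d(J(e,t),e)\le t,\qquad K\cap\operatorname{cl}J(E\times[t,1])=\emptyset\ \text{ if }t>0. \tag{14}
$$

Let $P$ be the disjoint union of $\Sigma$ and $E\times[0,1]$. Let $\chi$ equal $1$ on the first part and $t$ on the second. Take a discrete sequence of closed sets $A_n\subset P$ on whose union $\chi\ge\chi_0>0$. Take also a closed subset $C$ of $E$ contained in a neighborhood $O$ from Definition 2.5(iii).

Any $g\colon P\to E$ over $B$ can be perturbed arbitrarily little, and only where $\chi>\chi_0/2$, so that the family $(g(A_n))$ becomes discrete at the points of $C$. To do so, take the maps $u_n$ for a small gauge bounded by $\operatorname{dist}(\cdot,E\setminus O)$, and extend them by the identity. Replace $g$ by $u_ng$ on $A_n$. On a discrete family of neighborhoods of the $A_n$, interpolate between $g$ and $u_ng$ using Urysohn functions, segments in $Z_0$, and the retraction $r_0$.

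Start with the projection $P\to E$, and cover $E$ by countably many such sets $C$. By Step 1, we can make the images of countably many prescribed families discrete, changing the map by at most $2^{-k}\chi$ at the $k$th stage. Let $(\xi_i)$ be a closed embedding of $\Sigma$ in $\mathbb R^{\mathbb N}$. We prescribe the two-member families $(\Sigma,\,E\times[1/k,1])$, $k\in\mathbb N$, and the families

$$
\big(\{n\le q\xi_i-q'\le n+1/2\}\big)_{n\in\mathbb Z},\qquad i\in\mathbb N,\quad q,q'\in\mathbb Q.
$$

Let $u$ and $J$ be the two parts of the limit map. Then (14) holds.

If $u(z_k)$ converges, a tail of $(z_k)$ meets at most one member of any given family. Each sequence $\xi_i(z_k)$ is therefore bounded and has only one cluster point. Hence $z_k$ converges, which shows that $u$ is a closed embedding.

*Step 3: moving $\Sigma$.* Let $U\subset E$ be open and $\alpha$ a gauge on $E$. We claim that there is a continuous $\beta\colon E\to[0,1]$, positive exactly on $U$, with the following property. For every $g\colon\Sigma\to E$ over $B$ with $d(g,\pi)\le\beta\circ\pi$, there is a homeomorphism $\Psi$ of $M$ over $B$ such that:

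- $\pi\Psi=g$ on $\Sigma$, and $\pi\Psi$ is $\alpha$-close to $\pi$;
- $\Psi$ is the identity on $E\times\{0\}$ and outside $U\times\mathbb B$.

Use (10) to write points of $M$ as $(e,x_1,x_2,x_3)$. By Proposition 2.6, identify the space of pairs $(e,x_1)$ with an open subset of $B\times\ell_2$. Choose a $1/2$-Lipschitz function $\mu\colon B\times\ell_2\to[0,1]$ that is positive exactly on $\{e\in U,\ x_1\ne o\}$. By the contraction principle,

$$
T_v(b,x):=(b,\ x+\mu(b,x)v),\qquad\|v\|\le1,
$$

is a homeomorphism, and both it and its inverse are jointly continuous with $v$. It is the identity where $\mu=0$. If $\mu$ is small enough, it changes $e$ by at most $\alpha(e)$.

Choose $\beta$ so that $p(e')=p(e)$ and $d(e',e)\le\beta(e)$ force the $\ell_2$-coordinates of $(e,0)$ and $(e',0)$ to differ by at most $\mu(e,0)^2$. Then for $z=(e,x_3)\in\Sigma$ we have $(g(z),0)=T_{v(z)}(e,0)$, where $\|v(z)\|\le\mu(e,0)$ and $v$ is continuous.

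Take a closed embedding $\iota\colon\Sigma\to\ell_2$, and extend $v\circ\iota^{-1}$ to a map $\tilde v$ from $\ell_2$ into its unit ball. Put

$$
H(e,x_1,x_2,x_3):=(e,x_1,x_2+\iota(e,x_3),x_3),\qquad T(e,x_1,x_2,x_3):=(T_{\tilde v(x_2)}(e,x_1),x_2,x_3).
$$

Then $\Psi:=H^{-1}TH$ has the required properties.

*Step 4: collapsing the fibers over $K$.* For $K$ as in Step 2, put

$$
M_K:=\{(e,x)\in E\times\ell_2\mid\|x\|\le d(e,K)\},\qquad\kappa(e,x):=(e,\ d(e,K)x).
$$

We apply the shrinking principle to $\kappa\colon M\to M_K$ and the group of homeomorphisms over $B$ that fix $E\times\{0\}$ pointwise.

If $g(e,x)=(e',x')$, the distance between $\kappa g(e,x)$ and $\kappa(e,x)$ is at most $2d(e,e')+2d(e,K)$. Thus $\kappa g$ is as close to $\kappa$ as required, provided that $\pi g$ is close to $\pi$ and $g$ is the identity outside $U\times\mathbb B$, for a sufficiently thin open neighborhood $U$ of $K$.

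Given $\mathcal V$, choose a gauge $\tau\le1/2$ and an open cover $\mathcal U$ of $E$ such that

$$
\{(e,x)\mid e\in U_0,\ \|x\|\le\tau(e)\}\ \text{ lies in a member of }\mathcal V\text{ for each }U_0\in\mathcal U. \tag{15}
$$

Apply Step 3 to the map $(e,s)\mapsto J(e,\beta(e))$, with $\alpha$ so small that $\pi\Psi$ is a $\pi^{-1}\mathcal U$-map. The closure of $\pi\Psi(\Sigma)$ misses $K$. Indeed, if $J(e_k,\beta(e_k))\to e\in K$, then (14) gives first $\beta(e_k)\to0$ and then $e_k\to e$, contrary to $\beta(e)>0$.

Consequently $K$ has a closed neighborhood $U'\subset U$ for which the closed set $A:=\Psi^{-1}(U'\times\mathbb B)\subset U\times\mathbb B$ misses a collar. Choose a continuous $a\colon\Sigma\to(0,1)$ such that $a\ge\tau$, $a=\tau$ outside $U\times\mathbb S$, and $A\subset\{\varrho\le a\}$. Let $\Lambda$ be the radial homeomorphism that fixes the radii in $[0,\tau/2]\cup\{1\}$, sends $a$ to $\tau$, and is linear in between.

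By (15), $\kappa\Psi\Lambda^{-1}$ satisfies the condition for a $\mathcal V$-map at the points over $K$. It does so elsewhere because $\kappa$ is a homeomorphism over $E\setminus K$. Hence there are homeomorphisms $h\colon M\to M_K$ over $B$, arbitrarily close to $\kappa$, with $h(e,0)=(e,0)$.

*Step 5: shrinking all fibers.* Given $\mathcal V$, take $\tau$ and $\mathcal U$ as in (15). Steps 2 and 3, with $U=E$, give $u$, $K$ and $\Psi$ such that $\Psi(z)=(u(z),x(z))$ on $\Sigma$. Identify $\mathbb B$ with $\ell_2$ so that its center is the origin, and subtract from the second coordinate an extension of $x\circ u^{-1}$ to $E$. We may thus assume $\Psi(z)=(u(z),0)$ on $\Sigma$.

Take $h$ from Step 4, let $\operatorname{pr}\colon M_K\to E$ be the projection, and put $q:=\operatorname{pr}\circ h\circ\Psi$. This surjection can be made arbitrarily close to $\pi$, and in particular a $\pi^{-1}\mathcal U$-map. Moreover,

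$$
q|_\Sigma=u,\qquad q(m_k)\to u(z)\ \Longrightarrow\ m_k\to z. \tag{16}
$$

Choose a gauge $\lambda\le\tau/2$ on $\Sigma$ such that, for all $z$ and $\varrho$, the set

$$
\{[z',\varrho']\mid d(z',z)\le\lambda(z),\ |\varrho'-\varrho|\le2\lambda(z)\} \tag{17}
$$

lies in a member of $\mathcal V$. For $j\ge1$ put $\omega_j:=1-(1-\tau/2)(1-\lambda)^{j-1}$. These functions on $\Sigma$ increase locally uniformly to $1$, and satisfy $\omega_2\le\tau$ and $\omega_{j+1}-\omega_j\le\lambda$. Each $z$ has a neighborhood $N_z$, within distance $\lambda(z)$ of $z$, on which $|\omega_j-\omega_j(z)|\le\lambda(z)$ for all $j$.

By (16), we can choose inductively collars $C_j=\{\varrho\ge a_j\}$, with $a_{j+1}>a_j\ge1-2^{-j}$, such that:

- each point of $\operatorname{cl}q(C_1)$ has a neighborhood whose preimage under $q$ lies in $\{[z',\varrho]\mid z'\in N_z,\ \varrho>0\}$ for some $z$;
- $\operatorname{cl}q(C_{j+1})$ misses $\operatorname{cl}q(M\setminus C_j)$ and lies within distance $1/j$ of $K$.

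Let $\Lambda$ be the radial map that fixes the radii $0$ and $1$, sends $a_j$ to $\omega_j$, and is linear in between. It is a homeomorphism of $M$; near $E\times\{0\}$ it multiplies radii by factors between $\tau/2$ and $\tau$. We check that $q\Lambda^{-1}$ is a $\mathcal V$-map.

At points of $K$ this follows from (16). For $e\notin K$, let $j\ge0$ be the largest index with $e\in\operatorname{cl}q(C_j)$, where $C_0:=M$. If $j\le1$, the preimage under $q$ of a small neighborhood of $e$ misses $C_2$, and $\Lambda$ sends it into a set (15). If $j\ge2$, that preimage lies in $C_{j-1}\setminus C_{j+1}$ and over a single $N_z$, and $\Lambda$ sends it into a set (17).

The map $q\Lambda^{-1}$ is close to $\pi\Lambda^{-1}=\pi$. Finally, take another homeomorphism $h'$ from Step 4. If it is close enough to $\kappa$, then $\pi(h')^{-1}$ is as close to $\operatorname{pr}$ as we wish. Hence $\pi\circ(h')^{-1}h\Psi\Lambda^{-1}$ is still a $\mathcal V$-map close to $\pi$. The shrinking principle, applied to $\pi$ and the group of all homeomorphisms over $B$, completes the proof. $\square$

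## 5. Case Study for Control Systems and Lipschitz Programs

Let $U$ be a compact metric space with at least two points, scaled to have diameter $1/2$. Let $W$ be the space of measurable maps $u\colon[0,1]\to U$, modulo null sets, with $\rho(u,u'):=\int_0^1d_U(u,u')\,dt$. It is complete, and by a theorem of Bessaga and Pełczyński [2] it is homeomorphic to $\ell_2$. In particular, it is a separable ANR. Consider the system

$$
\dot x=F(t,x,u(t)),\qquad x(0)=x_0\in\mathbb R^n,
$$

where $F$ and $F_x$ are continuous and $|F|\le C(1+|x|)$. Let $\varphi\in C^1(\mathbb R^n)$, let the scalar function $g(t,x)$ and its gradient $g_x$ be continuous, and let $\Theta_1\subset\mathbb R^n$ be nonempty and closed. For $y=(a,\eta,\zeta)\in Y:=\mathbb R\times\mathbb R^n\times C[0,1]$, put

$$
S(y):=\{u\in W\mid\varphi(x_u(1))\le a,\ \ x_u(1)-\eta\in\Theta_1,\ \ g(t,x_u(t))\le\zeta(t)\text{ for all }t\}. \tag{18}
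$$

Let $\mathcal R$ be the compact metrizable space of relaxed controls, with convergence tested on bounded Carathéodory integrands [22]. The inclusion $W\to\mathcal R$ and the trajectory map $\mu\mapsto x_\mu\in C([0,1];\mathbb R^n)$ are continuous. Let $\Phi$ be the transition matrix of $F_x(t,x_\mu(t),\mu_t)$.

We call $\mu\in\mathcal R$ an *extremal for $y$* if $x=x_\mu$ satisfies the constraints in (18) and the maximum principle holds in the following form. There are $\lambda_0,\lambda_1\ge0$, a vector $\nu\in\lambda_1\partial'd_{\Theta_1}(x(1)-\eta)$, and a nonnegative measure $m$ supported where $g(t,x(t))=\zeta(t)$, such that

$$
\lambda_0+\lambda_1+\|m\|=1,\qquad\lambda_0\big(\varphi(x(1))-a\big)=0,
$$

$$
\langle p(t),F(t,x(t),\mu_t)\rangle=\max_{u\in U}\langle p(t),F(t,x(t),u)\rangle\quad\text{a.e.},
$$

where

$$
p(t):=-\Phi(1,t)^*\big(\lambda_0\nabla\varphi(x(1))+\nu\big)-\int_{[t,1]}\Phi(s,t)^*g_x(s,x(s))\,dm(s).
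$$

If $\Theta_1$ satisfies (3) at $x(1)-\eta$, then $(\lambda_0,\nu,m)\ne0$.

**Theorem 5.1 (Feasible controls form a bundle away from extremals).** *Under the assumptions above, the following hold for every $\bar y\in Y$.*

(i) *If $\bar u\in S(\bar y)$ is not an extremal for $\bar y$, then the family (18) is trivial at $(\bar u,\bar y)$.*

(ii) *If no relaxed control is an extremal for $\bar y$, then there are an open ball $B$ about $\bar y$ and an open, possibly empty, set $M\subset\ell_2$ such that $\{(u,y)\mid y\in B,\ u\in S(y)\}$ is homeomorphic over $B$ to $B\times M$.*

**Proof.** Give $Y$ the maximum norm, and put

$$
f(\mu):=\big(\varphi(x_\mu(1)),\,x_\mu(1),\,g(\cdot,x_\mu(\cdot))\big),\qquad\Theta:=(-\infty,0]\times\Theta_1\times\{z\le0\},
$$

and $\psi(\mu,y):=d_\Theta(f(\mu)-y)$. For $u'\in W$, let $\xi$ solve

$$
\dot\xi=F_x(t,x_\mu,\mu_t)\xi+F(t,x_\mu,u')-F(t,x_\mu,\mu_t),\qquad\xi(0)=0.
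$$

Put $v(\mu,u'):=(\langle\nabla\varphi,\xi(1)\rangle,\ \xi(1),\ \langle g_x,\xi\rangle)\in Y$, with derivatives taken along $x_\mu$. This vector depends continuously on $\mu\in\mathcal R$.

*Step 1: continuous derivates and infinite multiplicity.* Fix $u',u''\in W$. For $s\in[0,1]$ and $\omega\ge1$, define $u_{s,\omega}(t)$ to be $u'(t)$, $u''(t)$ or $u(t)$, according as the fractional part of $\omega t$ lies in $[0,s/2)$, $[s/2,s)$ or $[s,1)$. This control is continuous in $(u,s,\omega)$, and $\rho(u_{s,\omega},u)\le s$. Along any sequence with $\omega\to\infty$ whose other arguments converge to $(u,s)$, it converges in $\mathcal R$ to

$$
\mu_{u,s}:=(1-s)\delta_u+\tfrac s2(\delta_{u'}+\delta_{u''}).
$$

A partition of unity therefore gives a continuous function $\omega(u,s)\ge1$ on $W\times(0,1]$ such that

$$
\|f(u_{s,\omega})-f(\mu_{u,s})\|\le s^2\quad\text{whenever }\omega\ge\omega(u,s).
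$$

Put $h_j(u,s):=u_{s,\,\omega(u,s)+j}$ and $h_j(u,0):=u$. For any $u_0\in W$, Gronwall's inequality gives

$$
\frac{f(\mu_{u,s})-f(u)}{s}\to v_0:=\tfrac12\big(v(u_0,u')+v(u_0,u'')\big)\quad\text{as }(u,s)\to(u_0,0^+).
$$

For every $\varepsilon>0$, the maps $h_j$ are thus $(v_0,\varepsilon)$-deformations at $u_0$ on a common domain. Taking $u''=u'$ shows that $v(u_0,u')\in D_cf(u_0)$.

Now take for $u',u''$ two constants at distance $1/2$. If $(u_j,s_j)\to(u,s)$ and $w\in W$, convergence in $\mathcal R$ gives

$$
\lim_j\rho(h_j(u_j,s_j),w)\ge\frac s2\int_0^1\big(d_U(u',w)+d_U(u'',w)\big)\,dt\ge\frac s4.
$$

Hence $f$ has infinite multiplicity at every point of $W$.

*Step 2: multipliers give extremals.* Let $\psi(\mu,\bar y)=0$, and suppose that some $x^*\in\partial'd_\Theta(f(\mu)-\bar y)$ is nonnegative on all $v(\mu,u')$. Outside the cone $\{z\le0\}$, the subgradients of its distance function are the probability measures on the set where $z$ is maximal. Together with (4), this shows that $x^*=(\lambda_0,\nu,m)$ satisfies the sign, support, slackness and normalization conditions above. Variation of constants gives

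$$
0\le\langle x^*,v(\mu,u')\rangle=-\int_0^1\langle p(t),F(t,x_\mu,u')-F(t,x_\mu,\mu_t)\rangle\,dt.
$$

Choosing a measurable pointwise maximizer $u'$ shows that $\mu$ is an extremal.

*Step 3: conclusion.* Let $\mu$ satisfy $\psi(\mu,\bar y)=0$ and not be an extremal. By Step 2, Lemma 3.2(i) applies to the vectors $v(\mu,u')$. Their continuity in $\mu$ and Lemma 3.2(ii) give $\sigma_\mu>0$ and an open neighborhood $\Omega_\mu$ of $(\mu,\bar y)$ in $\mathcal R\times Y$, such that (D) holds with rate $\sigma_\mu$ on $\Omega_\mu\cap(W\times Y)$. Step 1 and Lemma 3.2(iii) give (M). For $\mu=\bar u$, Theorem 3.1(i) proves (i).

In case (ii), the compact set $\{(\mu,\bar y)\mid\psi(\mu,\bar y)=0\}$ is covered by finitely many $\Omega_\mu$. By compactness of $\mathcal R$, for small $r>0$ their union contains all $(\mu,y)$ with $\|y-\bar y\|<r$ and $\psi(\mu,y)\le2r$. On the trace of this union in $W\times Y$, (D) holds with the smallest of the rates, and (M) follows as before. Theorem 3.1(ii) proves (ii). $\square$

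For example, take $\Theta_1=\{0\}$ and inactive inequality constraints. Then the endpoint map $u\mapsto x_u(1)$ is a locally trivial bundle near every point that no relaxed extremal reaches. This holds even when $U$ has only two points.

Theorem 3.1 also applies to data that are not differentiable.

**Corollary 5.2 (Clarke's rule or local triviality).** *Let $Z$ be an infinite-dimensional separable Banach space, $f\colon Z\to\mathbb R^n$ locally Lipschitz, $\Theta\subset\mathbb R^n$ closed and convex, and $f(\bar w)\in\Theta$. Then either $0\in\partial\langle x^*,f\rangle(\bar w)$ for some unit normal $x^*$ to $\Theta$ at $f(\bar w)$, or the family $f^{-1}(\Theta+y)$ is trivial at $(\bar w,0)$.*

**Proof.** Use the Euclidean norm, so that $d_\Theta$ is $C^1$ outside $\Theta$. If the first assertion fails, each unit normal $x^*$ admits a unit vector $z$ with $\langle x^*,f\rangle^\circ(\bar w;z)<0$. By compactness and upper semicontinuity, there are unit vectors $z_1,\dots,z_m$ and $\sigma>0$ such that

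$$
\min_i\ \langle\nabla d_\Theta(x),f\rangle^\circ(w;z_i)<-\sigma
$$

whenever $(w,y)$ is near $(\bar w,0)$ and $x=f(w)-y\notin\Theta$. Thus (D) holds with translations along the $z_i$. The map $R$ in (6) then satisfies $R(w,y)-w\in Z_0:=\operatorname{span}\{z_i\}$.

Choose vectors $z_j'$ in the unit ball that are $1/2$-separated modulo $Z_0$. The maps $h_j(w,y,t):=R(w+tz_j',y)$ have zero residual and satisfy the escaping inequality with $c=1/4$. They move points of $E$ by at most $(1+L/\sigma)t$, where $L$ is a local Lipschitz constant of $f$. Rescaling $t$ gives (M), and Theorem 3.1(i) applies. $\square$

We close with three remarks on the scope of Theorem 3.3. In the first two there is no cost. To match (1), add a real variable to $W$ and use it as the cost, which forces $\lambda=0$.

**Remark 5.3 (Strict subderivates do not suffice).** Let $W=\mathbb C\times\ell_2$, $\Theta=\{0\}$, and $f(z,x)=z^2/|z|$ with $f(0,x)=0$. Translations in $\ell_2$ give infinite multiplicity. Any change of the value of $f$ can be produced by a change of $z$ that is no larger. Hence every $v$ with $|v|\le1$ is a strict subderivate at the origin, and no nonzero multiplier serves them all. Yet $f$ has no continuous right inverse near $0$, so the family is not trivial.

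**Remark 5.4 (Limiting normals do not suffice).** Let $W=\mathbb R\times\ell_2$, $f(s,x)=(s,0)$, and $\Theta=\{x_2\le|x_1|\}\subset\mathbb R^2$. The limiting normal cone at the origin consists of the rays through $(\pm1,1)$. None of its nonzero elements is nonnegative on both continuous derivates $(\pm1,0)$. For $y=(0,-\varepsilon)$, however, the feasible set $\{|s|\ge\varepsilon\}$ has two components, both approaching the origin as $\varepsilon\downarrow0$. The family is therefore not trivial there. The multiplier given by the theorem is $(0,1/\sqrt2)\in\partial'd_\Theta(0)$.

**Remark 5.5 (Comparison with the rule for minimizers).** Theorem 3.3 does not contain [17, Theorem 3.1], which allows lower semicontinuous costs, arbitrary complete metric spaces, and all strict subderivates. Its two alternatives are also not mutually exclusive: on $\mathbb R\times\ell_2$ the cost $s^3$ has a multiplier at the origin, although its sublevel sets form a trivial family.
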